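\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\lm}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{Dimension-free lower tails for Lehner's formulas -- indefinite and asymmetric scenarios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lehner's formula gives the limiting spectral edge of $H=A_0\otimes I+n^{-1/2}\sum_{i\le l}A_i\otimes\bar G_i$, where the $A_i$ are real symmetric and the $\bar G_i$ are independent $n\times n$ GOE matrices. Stojnic recently derived the lower bound in this limit by Gaussian comparison, for fixed indefinite or asymmetric coefficients.

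We study how far, and with what probability, the edge can fall below Lehner's value. Let $\rho(\gamma)$ be that value when the noise is multiplied by $\gamma$. (i) For all $n$ and any number of coefficients of any size, $\E\lm(H)\ge\rho(1)-14\|\sum_{i\ge1}A_i^2\|^{1/2}n^{-2/3}$, with an explicit tail bound. (ii) For $n^{-2/3}\ll\epsilon\ll1$, uniformly in the coefficients, $\PP(\lm(H)<\rho(1-\epsilon))\le\exp(-(\frac13-o(1))n^2\epsilon^3)$. The constant $\frac13$ is optimal. (iii) For fixed $l$ and $0\le\gamma<1$, the probability that $\lm(H)<\rho(\gamma)$ for \emph{some} coefficients, of any size, has exactly the speed-$n^2$ large deviation rate of a single GOE matrix. We also prove analogues of (i) for centered and deformed rectangular models and for non-centered models with square Gaussian factors.
\end{abstract}

\noindent{\bf Index Terms: Lehner's formula; Kronecker--Gaussian matrices; Lower tails; Large deviations}.

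\section{Introduction}

Strong asymptotic freeness \cite{HT,Sch} reduces the spectral edges of a Kronecker--Gaussian matrix to those of a free operator, and Lehner \cite{Leh} computed the latter. Quantitative versions of this reduction \cite{BBH,BCSH} have errors that grow with the size of the coefficients.

For upper bounds on the largest eigenvalue some growth is unavoidable. A direct sum of many independent GOE matrices has the same free edge as one of them, yet its largest eigenvalue can be arbitrarily large. Lower bounds, which are the subject of \cite{St2}, have no such obstruction. We show that they hold at the Tracy--Widom scale with no dependence on the size or the number of the coefficients. We also show that, to leading exponential order, a single GOE matrix is the worst case.

\section{Preliminaries and contextualization}

\subsection{Mathematical setup}

Let $G_1,\dots,G_l$ be independent $n\times n$ matrices with independent standard normal entries. Let $A_0,\dots,A_l\in\R^{k\times k}$ be symmetric, and set
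\begin{equation}\label{eq:H}
\bar G_i=\frac{G_i+G_i^T}{\sqrt2},\qquad H=A_0\otimes I+\frac1{\sqrt n}\sum_{i=1}^lA_i\otimes\bar G_i .
\end{equation}
We call $H$ a \emph{symmetric pencil}. In a \emph{signed pencil}, some $A_i$ with $i\ge1$ may instead be antisymmetric, and for those indices $\bar G_i=(G_i-G_i^T)/\sqrt2$. Sums over $i$ always start at $1$.

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $\ip\cdot\cdot$ for the Frobenius inner product. A \emph{density} is a positive semi-definite matrix of trace one. Put
\[
\eta(Z)=\sum_iA_iZA_i^T,\qquad\sigma=\|\eta(I)\|^{1/2},\qquad F(S)=\inf_{Z\succ0}\sqrt{\tr(SZ^{-1})\tr(S\eta(Z))}\quad(S\succeq0).
\]
For $\gamma\ge0$, define
\begin{equation}\label{eq:rho}
\rho(\gamma)=\inf_{Z\succ0}\lm\big(A_0+Z^{-1}+\gamma^2\eta(Z)\big)=\max_{S\text{ density}}\big(\tr(A_0S)+2\gamma F(S)\big).
\end{equation}
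The second equality follows from Sion's minimax theorem and rescaling $Z$ (see \cite{CY,Kun}). For symmetric coefficients, Lehner's formula \cite{Leh} states that $\rho(\gamma)$ is the top of the spectrum of $A_0\otimes1+\gamma\sum_iA_i\otimes\mathbf s_i$, where the $\mathbf s_i$ are free semicirculars. Let $r=2\max_SF(S)$ be the value of $\rho(1)$ when $A_0=0$. Then $\rho(0)=\lm(A_0)$ and
\begin{equation}\label{eq:lip}
\rho(\gamma)\ge\rho(1)-(1-\gamma)r,\qquad0\le\gamma\le1 .
\end{equation}
Results for the smallest eigenvalue follow by passing to $-H$.

\subsection{Relevant prior work}

\noindent\underline{\emph{Fixed coefficients:}} The main result of \cite{St2} is $\lim_n\E\lm(H)\ge\rho(1)$ for fixed indefinite coefficients, together with three asymmetric analogues. It extends \cite{St1}, which treats positive semi-definite coefficients. Equality in the symmetric case is known from \cite{HT,Sch}. Formulas for singular values of free operators appear in \cite{PH}.

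\medskip\noindent\underline{\emph{Growing coefficients:}} Nonasymptotic upper bounds are given in \cite{BBH,CGH,CY,BKNPW}. The two-sided estimate of \cite{BCSH} yields $|\E\lm(H)-\rho(1)|\le C\sigma(k/n)^{1/4}(\log kn)^{3/4}$ (see \cite[Section 1]{CY}). For fixed $l$, asymptotic lower bounds that are uniform in $k$ follow from exactness of the free $C^*$-algebra. A quantitative version for unitaries and permutations is in \cite{BC}. The compression step in Section \ref{sec:ld} is an instance of that idea.

\medskip\noindent\underline{\emph{Lower tails:}} Gaussian concentration gives deviation probabilities $e^{-cn\epsilon^2}$ around the mean. The large deviation principle of \cite{GHR} for polynomials in Gaussian matrices also has speed $n$, and its rate is infinite below the edge. Much more is known for a single GOE matrix. If $\lambda=\lm(\bar G_1/\sqrt n)$, then $n^{2/3}(\lambda-2)$ converges to the Tracy--Widom law \cite{TW}, whose left tail at $-t$ is $\exp(-(1+o(1))t^3/24)$ \cite{RRV}. Finite-$n$ bounds of this order are due to Ledoux and Rider \cite{LR} (see \cite{EX} for Wigner matrices). Finally, for $0\le\gamma\le1$,
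\begin{equation}\label{eq:DM}
\lim_{n\to\infty}n^{-2}\log\PP(\lambda<2\gamma)=-\mathcal I(\gamma),
\end{equation}
where
\[
\mathcal I(\gamma)=\frac{36\gamma^2-2\gamma^4-(15\gamma+2\gamma^3)\sqrt{\gamma^2+3}}{54}-\frac12\log\frac{\gamma+\sqrt{\gamma^2+3}}3 .
\]
This rate was computed by Dean and Majumdar \cite{DM}. For the rigorous log-gas asymptotics behind it, see \cite{BAG,BG,WZ}. We use these scalar results only to show that our bounds are attained.

\subsection{Our contributions}

\begin{itemize}
\item \emph{Every dimension:} For all $n,k,l$ and all coefficients, $\E\lm(H)\ge\rho(1)-14\sigma n^{-2/3}$, with an explicit cubic tail bound (Theorem \ref{thm:main}). The order $n^{-2/3}$ is optimal.
\item \emph{Optimal constant:} In the moderate deviation range, the Tracy--Widom exponent bounds the lower tail of all symmetric pencils uniformly (Theorem \ref{thm:md}).
\item \emph{Exact rate:} For fixed $l$, (\ref{eq:DM}) remains true for the union of the events $\{\lm(H)<\rho(\gamma)\}$ over all symmetric pencils of all sizes (Theorem \ref{thm:ld}).
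\item \emph{Asymmetric variants:} Each of the three asymmetric bounds of \cite{St2} has a finite-dimensional form that does not depend on the size or the number of the coefficients (Theorems \ref{thm:rect} and \ref{thm:nc}). We do not claim optimal constants there.
\end{itemize}

We use Schur complements and Gaussian integration by parts, the standard route to the matrix Dyson equation (as in \cite{HT}), but under a law that forces the edge to be low. This adds a term built from the top eigenvector. The main point is that its trace norm is controlled by Lehner's formula itself.

\section{Symmetric indefinite scenario}

\subsection{Reducing to centered pencils}

In this subsection and the next, pencils may be signed.

\begin{lemma}\label{lem:alg}
{\rm(a)} $\sigma\le r\le2\sigma$.

{\rm(b)} Let $V$ have $k$ columns and let $T_i=VA_iV^T$. Then $T_i=\sum_c\omega_c\xi_c\tau_{ic}^T$, where $\omega_c>0$, $\|\xi_c\|=1$, $\sum_i\|\tau_{ic}\|^2=1$, and
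\[
\Big(\sum_i\|T_i\|_1^2\Big)^{1/2}\le\sum_c\omega_c\le F(V^TV)\le\frac r2\|V\|_F^2 .
\]
In particular, $\sum_i(\tr SA_i)^2\le F(S)^2$ for $S\succeq0$.

{\rm(c)} Let $\lm(A_0)<t<\rho(\gamma)$ and $B=tI-A_0$. The centered edge $r'$ of the coefficients $A_i'=B^{-1/2}A_iB^{-1/2}$ satisfies $\gamma r'>1$.
\end{lemma}

\begin{proof}
(a) Taking $Z=I$ gives $F(S)\le\sigma$ for every density. If $Z^{-1}+\eta(Z)\preceq tI$, then $Z\succeq I/t$, so $\eta(I)\preceq t^2I$.

(b) Let $\xi_c$ be orthonormal eigenvectors of $\sum_iT_iT_i^T$ for its nonzero eigenvalues $\omega_c^2$, and put $\tau_{ic}=T_i^T\xi_c/\omega_c$. The first inequality is Minkowski's. Next, $\sum_c\omega_c$ is the trace norm of
\[
[T_1\ \cdots\ T_l]=VZ^{-1/2}\,[Z^{1/2}A_1V^T\ \cdots\ Z^{1/2}A_lV^T].
\]
Bound it by the product of the two Frobenius norms and minimize over $Z$. For the last claim take $V=S^{1/2}$.

(c) If $S$ attains (\ref{eq:rho}), then $\tr(SB)<2\gamma F(S)$. For $Z'=B^{1/2}ZB^{1/2}$,
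\[
Z'^{-1}+\sum_iA_i'Z'A_i'^T=B^{-1/2}(Z^{-1}+\eta(Z))B^{-1/2}.
\]
Testing against the density $B^{1/2}SB^{1/2}/\tr(SB)$ gives $r'\ge2F(S)/\tr(SB)$.
\end{proof}

We view $H$ as an $n\times n$ array of $k\times k$ blocks. The average of its diagonal blocks is $A_0+\bar W$, where $\bar W=n^{-3/2}\sum_i\tr(\bar G_i)A_i$.

\begin{lemma}\label{lem:transfer}
Let $X_1,\dots,X_l$ be random $n\times n$ matrices of trace zero, with the same symmetries as the $\bar G_i$ and independent of $(\tr\bar G_i)_i$. Fix $\gamma\ge0$. Suppose that $\PP(\lm(\sum_iA_i\otimes X_i)<\gamma r)\le q$ for all coefficients with these symmetries. Then, for all such coefficients, all symmetric $A_0$ and $0\le u\le\gamma$,
\begin{align}
\PP\Big(\lm\Big(A_0\otimes I+\sum_iA_i\otimes X_i\Big)<\rho(\gamma)\Big)&\le q,\label{eq:tr1}\\
\PP\Big(\lm\Big((A_0+\bar W)\otimes I+\sum_iA_i\otimes X_i\Big)<\rho(\gamma-u)\Big)&\le q+e^{-n^2u^2}.\label{eq:tr2}
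\end{align}
\end{lemma}

\begin{proof}
Averaging the diagonal blocks shows that the eigenvalue in (\ref{eq:tr1}) is at least $\lm(A_0)$. So we may assume $\rho(\gamma)>\lm(A_0)$. For $t$ as in Lemma \ref{lem:alg}(c), that eigenvalue is at most $t$ only if $\lm(\sum_iA_i'\otimes X_i)\le1<\gamma r'$. Letting $t\uparrow\rho(\gamma)$ proves (\ref{eq:tr1}).

Let $S$ attain $\rho(\gamma-u)$. By Lemma \ref{lem:alg}(b), $\tr(S\bar W)$ is a centered Gaussian of variance at most $2F(S)^2/n^2$. Hence $\tr(S\bar W)\ge-2uF(S)$ except with probability $e^{-n^2u^2}$. On this event, replacing $A_0$ by $A_0+\bar W$ in (\ref{eq:rho}) gives a value at least $\rho(\gamma-u)$. Now apply (\ref{eq:tr1}) conditionally on $\bar W$.
\end{proof}

\subsection{Lower-bounding $\lm(H)$ in every dimension}

\begin{theorem}\label{thm:main}
Let $H$ be a symmetric or signed pencil, with $n,k,l$ arbitrary. If $\epsilon\ge0$ and $\gamma=1-3n^{-2/3}-\epsilon\ge0$, then
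\[
\PP\big(\lm(H)<\rho(\gamma)\big)\le2\exp(-n^2\epsilon^3/64).
\]
Moreover, for every $n$,
\[
\E\lm(H)\ge\rho(1)-7rn^{-2/3}\ge\rho(1)-14\sigma n^{-2/3}.
\]
\end{theorem}

\subsubsection{Setting up the basic identities}

Let $W=(W_{xy})$ be a centered Gaussian symmetric block matrix and let $W'$ be an independent copy. Write $\lambda=\lm(W)$, and let $v$ be uniform on the unit sphere of the top eigenspace. Being convex, $\lambda$ is almost surely differentiable on the support of $W$, with derivative $\ip v{W'v}$ in the direction $W'$. Gaussian integration by parts reads $\E[W_{xy}U(W)]=\E[W'_{xy}\partial_{W'}U(W)]$. A derivative that falls on $\lambda$ therefore produces the matrix
\[
\Gamma=\Gamma(v)=\E_{W'}\big[\ip v{W'v}W'\big].
\]
For $W=n^{-1/2}\sum_iA_i\otimes\bar G_i$, let $V$ be the $n\times k$ matrix with rows $v_x^T$. Then
\begin{equation}\label{eq:Gamma}
\Gamma=\frac2n\sum_iA_i\otimes T_i,\qquad T_i=VA_iV^T .
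\end{equation}

Let $\Lambda$ be block diagonal with $\Lambda-W\succ0$. For an index set $J$, let $R^J$ be the inverse of the principal submatrix $(\Lambda-W)_J$. For $x\in J$ put $\Delta_x=(R^J_{xx})^{-1}$. The Schur complement formulas give
\begin{equation}\label{eq:schur}
\Delta_x=\Lambda_{xx}-W_{xx}-\sum_{y\in J\setminus x}W_{xy}U_{yx},\qquad U_{yx}=\sum_{z\in J\setminus x}R^{J\setminus x}_{yz}W_{zx}=R^J_{yx}\Delta_x .
\end{equation}
They also show that $0\prec\Delta_x\preceq\Lambda_{xx}-W_{xx}$ and that $R^J_{xx}$ increases with $J$.

\subsubsection{Conditioning on a low edge}

The following setting covers the rectangular scenario as well. The block indices are split into classes, each with at least $N$ elements. We assume that $W_{xx}=0$, that blocks belonging to distinct pairs $\{x,y\}$ are independent, and that the law of $W$ is invariant under permutations within classes. Let $\mathcal D$ be the set of block diagonal matrices that are constant on each class. The map $\mathcal S(Z)=\E[WZW]$ preserves $\mathcal D$.

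\begin{proposition}\label{prop:wall}
In this setting, suppose that $\varrho,K>0$ satisfy
\begin{equation}\label{eq:hyp}
\inf_{0\prec Z\in\mathcal D}\lm(Z^{-1}+\mathcal S(Z))\ge\varrho\sqrt{1-1/N}\qquad\text{and}\qquad\|S\Gamma(v)\|_1\le\varrho^2/K
\end{equation}
for all densities $S\in\mathcal D$ and unit vectors $v$. Then, for all $\epsilon\ge0$,
\[
\PP\big(\lambda<(1-3N^{-2/3}-\epsilon)\varrho\big)\le\exp(-K\epsilon^3/21).
\]
\end{proposition}

\begin{proof}
Since $\tr W=0$, we have $\lambda\ge0$, so we may assume $3N^{-2/3}<1$. Put
\[
L=\lfloor2N^{1/3}\rfloor,\qquad t_*=\varrho\sqrt{1-L/N}\,\cos\frac\pi{L+1}.
\]
Then $L/N<2/3$. As $\sqrt{1-x}\ge1-2x/3$ on $[0,2/3]$ and $\frac43+\frac{\pi^2}8<3$, we have $t_*\ge(1-3N^{-2/3})\varrho$. By the minimax theorem and rescaling, there is a density $S\in\mathcal D$ such that
\begin{equation}\label{eq:dual}
\tr(SZ^{-1})\tr(S\,\mathcal S(Z))\ge(1-1/N)\varrho^2/4\qquad\text{for all }0\prec Z\in\mathcal D .
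\end{equation}

Let $f(t)=\PP(\lambda\le t)$, which is positive for $t>0$. Fix $t\in(0,t_*)$ at which $f$ is differentiable, and take the scalar $\Lambda=(t+t_*)/2$ in (\ref{eq:schur}). For $0<\tau<\Lambda-t$, choose a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,t]$, vanishes on $[t+\tau,\infty)$, and has $|\chi'|\le(1+\tau)/\tau$. Write
\[
\E_\chi[\,\cdot\,]=\frac{\E[\chi(\lambda)\,\cdot\,]}{\E\chi(\lambda)},\qquad h=\frac{\E|\chi'(\lambda)|}{\E\chi(\lambda)} .
\]
Then $\limsup_{\tau\downarrow0}h\le f'(t)/f(t)$.

For $0\le j\le L$, let $J$ be obtained by deleting $j$ indices from each class. By symmetry, $\E_\chi R^J_{xx}$ depends only on $j$ and on the class of $x$. These blocks define $Z_j\in\mathcal D$. Put $a_j=\tr(SZ_j^{-1})$ and $b_j=\tr(S\,\mathcal S(Z_j))$.

Let $j<L$ and $D=\bigoplus_{x\in J}\Delta_x$, and extend $R^J$ and $D$ by zero outside $J$. The function $\chi(\lambda)U_{yx}$ is Lipschitz and compactly supported, and $R^{J\setminus x}$ does not depend on row $x$. Integrating by parts in (\ref{eq:schur}) and using $\Gamma_{xx}=0$, we get
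\begin{equation}\label{eq:cavity}
\E_\chi\Delta_x+\sum_{y\in J\setminus x}\E\big[W'_{xy}\,(\E_\chi R^{J\setminus x}_{yy})\,W'_{yx}\big]=\Lambda I-\frac{\E[\chi'(\lambda)(\Gamma R^JD)_{xx}]}{\E\chi(\lambda)} .
\end{equation}

We bound the left side from below. Operator convexity of the inverse gives $\E_\chi\Delta_x\succeq(Z_j^{-1})_{xx}$. Deleting one more index, other than $y$, from each class not containing $x$ shows that $\E_\chi R^{J\setminus x}_{yy}\succeq(Z_{j+1})_{yy}$. In each class, $J$ contains at least a fraction $\beta=(N-L)/(N-1)$ of the indices other than $x$. So the sum in (\ref{eq:cavity}) is at least $\beta\,\mathcal S(Z_{j+1})_{xx}$.

For $x\in J$ in a class of size $N_x$, take the trace of (\ref{eq:cavity}) against $\frac{N_x}{N_x-j}S_{xx}$, and sum over $x\in J$. Since $\|R^JD\|\le\Lambda/(\Lambda-t-\tau)$, the second hypothesis in (\ref{eq:hyp}) gives
\begin{equation}\label{eq:rec}
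a_j+\beta b_{j+1}\le\mu:=\Lambda+\frac h{1-L/N}\cdot\frac{\varrho^2}K\cdot\frac\Lambda{\Lambda-t-\tau},\qquad0\le j<L .
\end{equation}

Multiply by $c_j^2$, where $c_j=\sin\frac{\pi(j+1)}{L+1}$, and sum. The arithmetic--geometric mean inequality and (\ref{eq:dual}) yield
\[
\mu\sum_{j=0}^{L-1}c_j^2\ge\sum_{j=1}^{L-1}(c_j^2a_j+\beta c_{j-1}^2b_j)\ge\varrho\sqrt{1-L/N}\sum_{j=1}^{L-1}c_{j-1}c_j=t_*\sum_{j=0}^{L-1}c_j^2 .
\]
Thus $\mu\ge t_*$. Let $\tau\downarrow0$, and use $\Lambda\le\varrho\sqrt{1-L/N}$ and $1-L/N\ge1/3$. This gives
\[
\frac{f'(t)}{f(t)}\ge\frac{K(t_*-t)^2}{4\sqrt3\,\varrho^3}\qquad\text{for almost every }t\in(0,t_*).
\]
Since $\log f$ is nondecreasing and nonpositive, $-\log f(t)\ge\int_t^{t_*}f'/f\ge K(t_*-t)^3/(12\sqrt3\,\varrho^3)$. Finally, $12\sqrt3<21$.
\end{proof}

\subsubsection{Handling the diagonal blocks}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $r>0$. Let $X_i$ be $\bar G_i/\sqrt n$ with its diagonal set to zero, and let $W=\sum_iA_i\otimes X_i$. There is one class, $N=n$, and $\mathcal S(Z\otimes I)=(1-1/n)\eta(Z)\otimes I$. So the first hypothesis in (\ref{eq:hyp}) holds with $\varrho=r$.

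The matrix $\Gamma$ is given by (\ref{eq:Gamma}) with the diagonals of the $T_i$ removed, which at most doubles their trace norms. A density in $\mathcal D$ has the form $S=S_0\otimes I/n$ with $S_0$ a density, and $\sum_i\|S_0A_i\|_1^2\le\sum_i\|S_0^{1/2}A_i\|_F^2\le\sigma^2$. By Lemma \ref{lem:alg},
\[
\|S\Gamma\|_1\le\frac4{n^2}\sum_i\|S_0A_i\|_1\|T_i\|_1\le\frac4{n^2}\cdot\sigma\cdot\frac r2\le\frac{2r^2}{n^2}.
\]
Proposition \ref{prop:wall} applies with $K=n^2/2$. Hence the hypothesis of Lemma \ref{lem:transfer} holds at $1-3n^{-2/3}-\epsilon$ with $q=e^{-n^2\epsilon^3/42}$.

Conditionally on the diagonal blocks of $H$, the probability of the convex event $\{\lm(H)<\rho(\gamma)\}$ is a log-concave function of those blocks, because marginals of log-concave functions are log-concave \cite{Pre}. It is also invariant under permuting them. It therefore does not decrease when each block is replaced by their average $A_0+\bar W$. Apply (\ref{eq:tr2}) at $\gamma+u$, with $u=\epsilon/8$:
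\[
\PP(\lm(H)<\rho(\gamma))\le e^{-n^2(7\epsilon/8)^3/42}+e^{-n^2\epsilon^2/64}\le2e^{-n^2\epsilon^3/64}.
\]

For the expectation, let $\zeta=(\rho(1)-\lm(A_0\otimes I+W))/r$. By (\ref{eq:lip}), $\zeta\le1$. By (\ref{eq:lip}) and (\ref{eq:tr1}), $\PP(\zeta>3n^{-2/3}+\epsilon)\le e^{-n^2\epsilon^3/42}$ for all $\epsilon\ge0$. Hence $\E\zeta\le(3+42^{1/3})n^{-2/3}\le7n^{-2/3}$. Jensen's inequality gives $\E\lm(H)\ge\E\lm(A_0\otimes I+W)$, which completes the proof.
\end{proof}

\subsection{Determining the optimal constant}

\begin{theorem}\label{thm:md}
For every $\delta>0$ there is $C_\delta$, depending only on $\delta$, with the following property. For every symmetric pencil, with $n,k,l$ arbitrary, and all $C_\delta n^{-2/3}\le\epsilon\le1/C_\delta$,
\[
\PP\big(\lm(H)<\rho(1-\epsilon)\big)\le\exp\big(-(\tfrac13-\delta)n^2\epsilon^3\big).
\]
\end{theorem}

\begin{remark}
Take $k=l=1$, $A_0=0$, $A_1=1$ and $2\epsilon=tn^{-2/3}$. Then $n^2\epsilon^3/3=t^3/24$, so the Tracy--Widom tail shows that $\frac13$ cannot be increased. The Tracy--Widom law has negative mean, and the means converge by \cite{LR}. Hence the order $n^{-2/3}$ in Theorem \ref{thm:main} is optimal too.
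\end{remark}

We now replace conditioning by tilting. For $\theta\ge0$ let $\E_\theta[\,\cdot\,]=\E[e^{-n^2\theta\lambda}\,\cdot\,]/\E e^{-n^2\theta\lambda}$. The function $\theta\mapsto\E_\theta\lambda$ is nonincreasing, and Markov's inequality gives
\begin{equation}\label{eq:markov}
n^{-2}\log\PP(\lambda\le t)\le\int_0^\theta(t-\E_{\theta'}\lambda)\,d\theta' .
\end{equation}

\begin{proposition}\label{prop:md}
Let the $A_i$ be symmetric with $r=2$. Let $X_i=n^{-1/2}(\bar G_i-n^{-1}\tr(\bar G_i)I)$ and $W=\sum_iA_i\otimes X_i$. If $n\ge8$, $0<\delta<1$, $n^{-2/3}\le\kappa\le1$ and $\theta=\kappa^2/2$, then
\[
\E_\theta\lambda\ge2-(2+\delta)\kappa-C\,\mathcal E,\qquad\mathcal E=n^{-2/3}+\kappa^{5/4}+(n\kappa)^{-2},
\]
where $C$ depends only on $\delta$.
\end{proposition}

\begin{proof}
Throughout, constants $C$ depend only on $\delta$.

\emph{Step 1: A saddle point.} We may assume that $\inf_Z\lm(Z^{-1}+\eta(Z))$ is attained. Indeed, appending the coefficients $\tau(e_ae_b^T+e_be_a^T)$, $a,b\le k$, makes $\eta(Z)\succeq2\tau^2\tr(Z)I$, which forces attainment. We can then rescale to $r=2$ and let $\tau\downarrow0$, because $r$ and $\E_\theta\lambda$ converge and $C$ does not depend on $l$.

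Let $Y^{-1}$ be a minimizer, and let $S$ be a density with $F(S)=1$. Then $Y^{-1}$ also minimizes $\tr(SZ^{-1})+\tr(\eta(S)Z)$, with value $2$. Hence
\begin{equation}\label{eq:saddle}
YSY=\eta(S),\qquad\tr(SY)=\tr(\eta(S)Y^{-1})=1,\qquad Y\preceq2I .
\end{equation}
We have $\lambda\ge0$, and we may assume $\E_\theta\lambda\le2$.

\emph{Step 2: The recursion.} Let $L=\lfloor n^{1/3}\rfloor$, $0\le j\le L$, and $|J|=p=n-j$. In (\ref{eq:schur}) take $\Lambda_{xx}=\lambda I+\kappa(Y+\delta I)$, and write $R=R^J$. Then
\begin{equation}\label{eq:Rbd}
R^{-1}\succeq\kappa(Y+\delta I)\otimes I,\qquad\frac1p\sum_{x\in J}(R^{-1})_{xx}\preceq(2\lambda+3)I .
\end{equation}
The second bound holds because the $n$ blocks $\lambda I-W_{xx}$ are positive semi-definite and sum to $n\lambda I$.

For a unit vector $e\in\R^J$, write $M_{ee}=(I\otimes e)^TM(I\otimes e)$ and $\Delta_e=(R_{ee})^{-1}$. Let $\E_e$ be the uniform average over $e$. Using (\ref{eq:saddle}), define
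\begin{align*}
D&=p\,\E_e[\Delta_e\otimes ee^T],\\
d_e&=\tr\big(S(\Delta_e-Y)\Delta_e^{-1}(\Delta_e-Y)\big)=\tr(S\Delta_e)+\tr(\eta(S)R_{ee})-2\ \ge0 .
\end{align*}
The tilted law of $(W,v)$ is invariant under orthogonal maps of $\R^J$. So $a_j=\E_\theta\tr(S\Delta_e)$, $b_j=\E_\theta\tr(\eta(S)R_{ee})$ and $d_j=\E_\theta d_e=a_j+b_j-2$ do not depend on $e$. Convexity of the inverse and $F(S)=1$ give $a_jb_j\ge1$.

Let $T_i$ be as in (\ref{eq:Gamma}), keeping only the rows of $V$ in $J$, and put $\Theta(M)=\sum_i\tr[(SA_i\otimes T_i)M]$. A dot denotes the derivative in the scalar $\lambda$ inside $\Lambda$, with $W$ fixed. For distinct $x,y\in J$, integration by parts gives
\[
\E_\theta[W_{xy}U_{yx}]=\E_\theta\Big[\frac1n\eta(R^{J\setminus x}_{yy})+\frac2n\sum_i(T_i)_{xy}A_i\big(\dot U_{yx}-n^2\theta U_{yx}\big)\Big].
\]
With $e=e_x$, we have $\sum_{y\ne x}\sum_i(T_i)_{xy}\tr(SA_iU_{yx})=\Theta\big(R(\Delta_e\otimes ee^T)-I\otimes ee^T\big)$. By invariance we may average over $e$ inside $\E_\theta$. Also $\E_\theta W_{xx}=0$, by symmetry and $\sum_xW_{xx}=0$. So (\ref{eq:schur}) gives, for $j<L$,
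\begin{equation}\label{eq:rec2}
a_j+\frac{p-1}nb_{j+1}=\E_\theta\lambda+(1+\delta)\kappa+\frac np\kappa^2\,\E_\theta\Theta(RD-I)-\frac2{np}\E_\theta\Theta(R\dot D-R^2D).
\end{equation}

\emph{Step 3: The eigenvector terms.} By Lemma \ref{lem:alg}(b), $|\Theta(I)|\le1$ and $\Theta(M)=\sum_c\omega_c\ip{w_c}{Mu_c}$, where
\[
\sum_c\omega_c\le1,\qquad u_c=S^{1/2}\otimes\xi_c,\qquad w_c=\sum_iA_iS^{1/2}\otimes\tau_{ic}.
\]
Fix $c$ and drop it from the notation. By (\ref{eq:saddle}) and Cauchy--Schwarz, $\ip u{(Y\otimes I)u}=1$ and $\ip w{(Y^{-1}\otimes I)w}\le1$. By (\ref{eq:Rbd}), both $z=\kappa Rw$ and $z=\kappa^2\delta R^2w$ satisfy
\[
\ip z{R^{-1}z}\le\kappa,\qquad\text{and hence}\qquad\ip z{(Y\otimes I)z}\le1,\quad\|z\|_F^2\le1/\delta .
\]
We have $\Delta_e\preceq(R^{-1})_{ee}$, and $p\,\E_e[(e^TXe)ee^T]=(\tr(X)I+2X)/(p+2)$ for symmetric $X$. The matrix $R^{-1}$ is a sum of Kronecker products of symmetric matrices. Therefore
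\[
D\preceq\frac1{p+2}\Big(\sum_{x\in J}(R^{-1})_{xx}\otimes I+2R^{-1}\Big),\qquad\text{so}\qquad\ip z{Dz}\le g:=\frac{2\lambda+4}\delta .
\]

Let $\phi=p\ip\xi e^2$. Then $\E_e\phi=1$, $\E_e\phi^8\le C$, and $\phi\le\kappa^{-1/2}+\kappa^{3/2}\phi^4$. Moreover $d_e\le\tr(S(R^{-1})_{ee})+\tr(\eta(S)R_{ee})$. The right side is a nonnegative quadratic form in $e$ with mean at most $2\lambda+3+1/\kappa$. The $L^2$ norm of such a form is at most $\sqrt3$ times its mean. Hence
\[
\E_e[\phi\,d_e]\le\bar d:=\kappa^{-1/2}\E_ed_e+C\kappa^{3/2}(2\lambda+3+1/\kappa).
\]
Cauchy--Schwarz inside the average over $e$ now gives
\[
|\ip z{(D-Y\otimes I)u}|\le\ip z{Dz}^{1/2}(\E_e[\phi\,d_e])^{1/2}\le\sqrt{g\bar d}.
\]
Also $|\ip z{(Y\otimes I)u}|\le1$ and $\ip u{Du}=\E_e[\phi\tr(S\Delta_e)]\le2+\bar d$. Finally $\dot\Delta_e=\Delta_e(R^2)_{ee}\Delta_e$, so $0\preceq\dot D\preceq D/(\kappa\delta)$. Summing over $c$, we obtain
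\[
|\Theta(RD)|\le\frac{1+\sqrt{g\bar d}}\kappa,\qquad|\Theta(R\dot D)|+|\Theta(R^2D)|\le\frac{2\sqrt{g(2+\bar d)}}{\kappa^2\delta}.
\]
Insert these in (\ref{eq:rec2}), and use $\E_\theta g\le8/\delta$, $\E_\theta\bar d\le\kappa^{-1/2}d_j+C\kappa^{1/2}$ and $(n\kappa)^{-2}\le\kappa$. The result is
\begin{equation}\label{eq:rec3}
a_j+(1-L/n)b_{j+1}\le\E_\theta\lambda+(2+\delta)\kappa+C\mathcal E+C\kappa^{3/4}\sqrt{d_j},\qquad0\le j<L .
\end{equation}

\emph{Step 4: Summation.} We have $a_j\le\E_\theta\lambda+3\le5$ and $b_j\le1/\kappa$, so the right side of (\ref{eq:rec3}) is at most $C$. For $1\le j\le L$ it follows that $b_j\le C$, and then $d_j\ge b_j^{-1}+b_j-2\ge(b_j-1)^2/C$. Since $C\kappa^{3/4}\sqrt{d_j}\le d_j/2+C^2\kappa^{3/2}$, (\ref{eq:rec3}) becomes
\begin{equation}\label{eq:rec4}
2+\tfrac12d_j+b_{j+1}-b_j\le\E_\theta\lambda+(2+\delta)\kappa+C\mathcal E .
\end{equation}
Let $c_j$, $0\le j\le L$, be proportional to $\sin(\pi j/L)$ with $\sum_jc_j^2=1$. Then $|c_{j-1}^2-c_j^2|\le C(c_jL^{-3/2}+L^{-3})$, and so
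\[
\Big|\sum_{j<L}c_j^2(b_{j+1}-b_j)\Big|=\Big|\sum_{j=1}^L(c_{j-1}^2-c_j^2)(b_j-1)\Big|\le\frac12\sum_jc_j^2d_j+\frac C{L^2}.
\]
Averaging (\ref{eq:rec4}) with the weights $c_j^2$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:md}]
Fix $\delta<1/2$. By Proposition \ref{prop:md} there is $C_0=C_0(\delta)$ such that $\E_{\kappa^2/2}\lambda\ge2-(2+2\delta)\kappa$ whenever $\kappa_0:=C_0n^{-2/3}\le\kappa\le1/C_0$. For $\kappa_0\le\epsilon'\le1/C_0$, monotonicity and (\ref{eq:markov}) give
\[
n^{-2}\log\PP(\lambda\le2-2\epsilon')\le\int_0^{\epsilon'}\big((2+2\delta)\max(\kappa,\kappa_0)-2\epsilon'\big)\kappa\,d\kappa\le-\frac{1-2\delta}3\epsilon'^3+2\kappa_0^3 .
\]
By homogeneity, this is the hypothesis of Lemma \ref{lem:transfer} at $\gamma=1-\epsilon'$. Now $H=(A_0+\bar W)\otimes I+\sum_iA_i\otimes X_i$. Taking $\epsilon'=(1-\delta)\epsilon$ and $u=\delta\epsilon$ in (\ref{eq:tr2}) gives
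\[
\PP(\lm(H)<\rho(1-\epsilon))\le\exp\big(2C_0^3-\tfrac13(1-2\delta)(1-\delta)^3n^2\epsilon^3\big)+\exp(-\delta^2n^2\epsilon^2).
\]
Take $\epsilon\le\delta^2$ and $n^2\epsilon^3$ large in terms of $\delta$. As $\delta$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Determining the large deviation rate}\label{sec:ld}

In the next theorem the coefficients may be chosen after the Gaussian matrices are revealed.

\begin{theorem}\label{thm:ld}
Fix $l\ge1$ and $0\le\gamma<1$. Let $\mathcal B_n$ be the event that $\lm(H)<\rho(\gamma)$ for some $k$ and some symmetric $A_0,\dots,A_l\in\R^{k\times k}$. Then
\[
\lim_{n\to\infty}n^{-2}\log\PP(\mathcal B_n)=-\mathcal I(\gamma).
\]
\end{theorem}

\begin{proof}
The event is a union of open sets, so it is measurable. The lower bound is (\ref{eq:DM}). For the upper bound, define
\[
\vartheta(u)=\max_{0\le\kappa\le1}\kappa(\sqrt{1-\kappa}-u)=\tfrac2{27}\big((u^2+3)^{3/2}+u^3-9u\big),\qquad0\le u\le1 .
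\]
This function decreases strictly to $\vartheta(1)=0$. Differentiation gives $\mathcal I'=-2\vartheta$, and $\mathcal I(1)=0$.

\emph{Step 1: Centered pencils of a fixed size.} Fix $k$. Let $W=n^{-1/2}\sum_iA_i\otimes\bar G_i$ with $r=2$, so that $\|A_i\|\le2$. Fix $\delta>0$ and $u\in[0,1)$. Let $\theta=\vartheta(u)$, with maximizer $\kappa\in(0,1)$. Constants may now depend on $k,l,u,\delta$, but not on $n$ or the $A_i$.

Integration by parts and (\ref{eq:Gamma}) give $\E_\theta\bar W=-2\theta\sum_i\E_\theta[\tr T_i]A_i=O(1)$. Also $\bar W\preceq\lambda I$ and $\E_\theta\lambda\le\E\lambda\le C$. For a deterministic $k\times k$ matrix $Q\succeq\delta I$, set
\[
R=(\lambda I+Q\otimes I-W)^{-1},\qquad\widetilde Z=\frac1n\sum_xR_{xx},\qquad Z=\E_\theta\widetilde Z .
\]
Convexity of the inverse gives $Z^{-1}\preceq Q+\E_\theta[\lambda I-\bar W]\preceq Q+C_1I$, with $C_1$ independent of $Q$. So $Q\mapsto\kappa Z^{-1}+\delta I$ maps $\{\delta I\preceq Q\preceq\frac{\kappa C_1+\delta}{1-\kappa}I\}$ continuously into itself. By Brouwer's theorem we can choose $Q$ so that
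\begin{equation}\label{eq:fix}
Q=\kappa Z^{-1}+\delta I,\qquad\|Z^{-1}\|=O(1).
\end{equation}

Integration by parts gives
\[
\E_\theta\frac1n\sum_x(WR)_{xx}=\E_\theta\Big[\eta(\widetilde Z)\widetilde Z+\frac1{n^2}\sum_{x,y}\eta(R_{yx})R_{yx}-\frac1n\sum_x(\Gamma R^2)_{xx}-n\theta\sum_x(\Gamma R)_{xx}\Big].
\]
The two middle terms are $O(1/n)$, because $\|R\|\le1/\delta$, $\|R\|_F^2=O(n)$ and $\|\Gamma\|=O(1/n)$. Since $\lambda$ is convex in the standard normal entries of the $G_i$, the tilted law satisfies $\operatorname{Var}_\theta(\varphi)\le\E_\theta\|\nabla\varphi\|^2$ \cite{BL}. Both $\lambda$ and the entries of $\widetilde Z$ are $O(n^{-1/2})$-Lipschitz, so their variances are $O(1/n)$. Averaging the diagonal blocks of $(\lambda I+Q\otimes I-W)R=I$ therefore gives
\[
\big(\E_\theta\lambda\,I+Q-\eta(Z)\big)Z+n\theta\,\E_\theta\sum_x(\Gamma R)_{xx}=I+O(1/n).
\]

Let $S$ be a density with $F(S)=1$. Put $a=\tr(SZ^{-1})$ and $b=\tr(S\eta(Z))$, so $ab\ge1$. Multiply the last display on the right by $Z^{-1}S$, take the trace, and use (\ref{eq:fix}):
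\[
\E_\theta\lambda=(1-\kappa)a+b-\delta-2\theta\,\E_\theta\sum_i\tr\big[(Z^{-1}SA_i\otimes T_i)R\big]+O(1/n).
\]
By (\ref{eq:fix}), $0\preceq R\preceq Q^{-1}\otimes I\preceq\kappa^{-1}Z\otimes I$. With Lemma \ref{lem:alg}(b), the sum over $i$ is thus bounded in absolute value by
\[
\frac1\kappa\sum_i\|Z^{-1/2}SA_iZ^{1/2}\|_1\|T_i\|_1\le\frac{\sqrt a}\kappa\sum_i\|S^{1/2}A_iZ^{1/2}\|_F\|T_i\|_1\le\frac{\sqrt{ab}}\kappa .
\]
Since $\sqrt{1-\kappa}-\theta/\kappa=u\ge0$, we conclude that
\[
\E_\theta\lambda\ge2\sqrt{ab}\,\big(\sqrt{1-\kappa}-\theta/\kappa\big)-\delta-O(1/n)\ge2u-\delta-O(1/n).
\]
Hence $\liminf_n\inf_{A:\,r=2}\E_{\vartheta(u)}\lambda\ge2u$. Apply (\ref{eq:markov}) with $\theta=\vartheta(\gamma)$ and $t=2\gamma$. Fatou's lemma applies because $\E_\theta\lambda$ is monotone in $\theta$, and it gives
\begin{equation}\label{eq:fixedk}
\limsup_{n\to\infty}n^{-2}\log\sup_{A:\,r=2}\PP(\lambda\le2\gamma)\le-2\int_0^{\vartheta(\gamma)}(\vartheta^{-1}(\theta)-\gamma)\,d\theta=-2\int_\gamma^1\vartheta(u)\,du=-\mathcal I(\gamma).
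\end{equation}

\emph{Step 2: Removing $A_0$.} On $\mathcal B_n$ there is a nonzero centered pencil with $\lambda<\gamma r$. Indeed, if $\lm(H)\ge\lm(A_0)$, apply Lemma \ref{lem:alg}(c) with $\lm(H)<t<\rho(\gamma)$. Otherwise, let $w$ be a unit top eigenvector of $A_0$. The scalar coefficients $w^TA_iw$ then give $\lambda<0$.

\emph{Step 3: Bounding the size.} Fix $L\ge1$ and let $k_0=1+l+\dots+l^L$. Realize $\mathbf s_i=\ell_i+\ell_i^*$ on the real Fock space $\mathcal F$ spanned by words in $l$ letters, where $\ell_i$ prepends the letter $i$. By Lehner's formula, $r$ is the top of the spectrum of $\mathcal X=\sum_iA_i\otimes\mathbf s_i$. Let $\mathcal X_L$ be the compression of $\mathcal X$ to words of length at most $L$. For $j\ge0$, the compression to lengths $j,\dots,j+L$ is a direct sum of copies of $\mathcal X_L$, one for each choice of the last $j$ letters.

Split a unit vector $\psi=\sum_j\psi_j$ by word length. Put $\phi_j=\psi_j+\dots+\psi_{j+L}$ for $j\ge-L$, where $\psi_j=0$ for $j<0$. Then
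\[
\sum_j\|\phi_j\|^2=L+1,\qquad\sum_j\ip{\phi_j}{\mathcal X\phi_j}=L\ip\psi{\mathcal X\psi}.
\]
So $\lm(\mathcal X_L)\ge\frac L{L+1}r$. A top eigenvector of $\mathcal X_L$ lies in $\mathcal K\otimes\mathcal F$ for some $\mathcal K\subset\R^k$ with $\dim\mathcal K\le k_0$. Compressing the $A_i$ to $\mathcal K$ does not increase $\lambda$, and it leaves a free edge of at least $\frac L{L+1}r$. After rescaling, $\mathcal B_n$ implies that some centered pencil of size at most $k_0$ has $r=2$ and $\lambda\le2\gamma(1+1/L)$.

\emph{Step 4: A net.} The coefficient tuples of size at most $k_0$ with $r=2$ have an $n^{-2}$-net, in the norm $\max_i\|A_i\|$, of cardinality polynomial in $n$. For large $n$, except with probability $e^{-cn^3}$, all $\|\bar G_i\|\le n^{3/2}$. Passing to a net point then changes $\lambda$ by at most $l/n$. A union bound and (\ref{eq:fixedk}) give $\limsup_nn^{-2}\log\PP(\mathcal B_n)\le-\mathcal I(\gamma')$ whenever $\gamma(1+1/L)<\gamma'<1$. Let $L\to\infty$ and $\gamma'\downarrow\gamma$.
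\end{proof}

\section{Asymmetric scenario}

Now let $A_i\in\R^{k_1\times k_2}$, and let the $G_i$ be independent $m\times n$ standard normal matrices. All of $m,n,k_1,k_2,l$ are arbitrary.

\subsection{Centered and deformed centered scenarios}

Let $H=n^{-1/2}\sum_iA_i\otimes G_i$, $\alpha=m/n$ and $N=\min(m,n)$. For $Z_1,Z_2\succ0$ of sizes $k_1,k_2$, put
\[
M_1=Z_1^{-1}+\sum_iA_iZ_2A_i^T,\qquad M_2=Z_2^{-1}+\alpha\sum_iA_i^TZ_1A_i .
\]
The edge in \cite[Corollary 2]{St2} is $\bar\rho=\frac12\inf_{Z_1,Z_2}(\lm(M_1)+\lm(M_2))$. The substitution $(Z_1/c,cZ_2)$ turns $(M_1,M_2)$ into $(cM_1,M_2/c)$. So the average in this formula may be replaced by the geometric mean or by the maximum. For a symmetric $A_D\in\R^{k_2\times k_2}$ and densities $S_1,S_2$, define
\[
\Phi(S_1,S_2)=\inf_{Z_1,Z_2}\sqrt{\tr(S_1M_1)\tr(S_2M_2)},\qquad\rho_D(\gamma)=\max_{S_1,S_2}\big(\tr(A_DS_2)+\gamma^2\Phi(S_1,S_2)^2\big).
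\]
By the minimax theorem, $\max\Phi=\bar\rho$. The number $\rho_D(1)$ is the deformed edge of \cite{St2}, written there with a multiplier for the value of $\tr(A_DS_2)$.

\begin{theorem}\label{thm:rect}
If $\epsilon\ge0$ and $\gamma=1-3N^{-2/3}-\epsilon\ge0$, then
\[
\PP(\|H\|<\gamma\bar\rho)\le e^{-mn\epsilon^3/21},\qquad\PP\big(\lm(A_D\otimes I+H^TH)<\rho_D(\gamma)\big)\le e^{-mn\epsilon^3/21}.
\]
For all $m,n$, $\ \E\|H\|\ge(1-6N^{-2/3})\bar\rho\ $ and $\ \E\lm(A_D\otimes I+H^TH)\ge\rho_D(1)-12\bar\rho^2N^{-2/3}$.
\end{theorem}

\begin{proof}
We may assume $\bar\rho>0$. Apply Proposition \ref{prop:wall} to $W=\left[\begin{smallmatrix}0&H\\H^T&0\end{smallmatrix}\right]$, with two classes of sizes $m$ and $n$. For $Z=(Z_1\otimes I)\oplus(Z_2\otimes I)$ we have $Z^{-1}+\mathcal S(Z)=(M_1\otimes I)\oplus(M_2\otimes I)$. So the first hypothesis holds with $\varrho=\bar\rho$. As in Lemma \ref{lem:alg}(a), both $\|\sum_iA_iA_i^T\|$ and $\alpha\|\sum_iA_i^TA_i\|$ are at most $\bar\rho^2$.

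Arrange $v$ into $V_1\in\R^{m\times k_1}$ and $V_2\in\R^{n\times k_2}$, so that $\|V_1\|_F\|V_2\|_F\le\frac12$. The upper right block of $\Gamma$ is $\frac2n\sum_iA_i\otimes T_i$ with $T_i=V_1A_iV_2^T$. Write $S=(S_1\otimes I/m)\oplus(S_2\otimes I/n)$ with $\tr S_1+\tr S_2=1$. The inequality $\|XY\|_1\le\|X\|_F\|Y\|_F$ gives
\[
\sum_i\|T_i\|_1^2\le\frac{\bar\rho^2}{4\max(1,\alpha)},\qquad\sum_i\|S_1A_i\|_1^2\le\bar\rho^2(\tr S_1)^2,\qquad\sum_i\|S_2A_i^T\|_1^2\le\frac{\bar\rho^2(\tr S_2)^2}\alpha .
\]
Therefore
\[
\|S\Gamma\|_1\le\sum_i\Big(\frac2{mn}\|S_1A_i\|_1+\frac2{n^2}\|S_2A_i^T\|_1\Big)\|T_i\|_1\le\frac{\bar\rho^2}{mn}.
\]
So we may take $K=mn$, which proves the first tail bound.

The deformed eigenvalue is always at least $\lm(A_D)$, so it suffices to consider $\lm(A_D)<t<\rho_D(\gamma)$. Let $B=tI-A_D$, and use primes for the coefficients $A_iB^{-1/2}$. The deformed eigenvalue is at most $t$ exactly when $\|H'\|\le1$. With $Z_1'=Z_1$ and $Z_2'=B^{1/2}Z_2B^{1/2}$, we get $M_1'=M_1$ and $M_2'=B^{-1/2}M_2B^{-1/2}$. For densities $S_1,S_2$ attaining $\rho_D(\gamma)$, it follows that
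\[
\gamma^2\bar\rho'^2\ge\gamma^2\Phi(S_1,S_2)^2/\tr(S_2B)>1 .
\]
Apply the first tail bound to $H'$ and let $t\uparrow\rho_D(\gamma)$.

The expectations follow by integrating the tails as in Theorem \ref{thm:main}. Here we use $3+21^{1/3}<6$ and $\rho_D(\gamma)\ge\rho_D(1)-2(1-\gamma)\bar\rho^2$.
\end{proof}

\subsection{Non-centered scenario}

Let $m=n$ and $H=A_0\otimes I+n^{-1/2}\sum_iA_i\otimes G_i$. For $Z$ of size $k_1+k_2$, put
\[
\hat A_0=\begin{bmatrix}0&A_0\\A_0^T&0\end{bmatrix},\qquad\hat\eta(Z)=\Big(\sum_iA_iZ_{22}A_i^T\Big)\oplus\Big(\sum_iA_i^TZ_{11}A_i\Big).
\]
Define $\hat\rho(\gamma)$ by (\ref{eq:rho}), with $\hat A_0,\hat\eta$ in place of $A_0,\eta$.

\begin{theorem}\label{thm:nc}
If $\epsilon\ge0$ and $\gamma=1-3n^{-2/3}-\epsilon\ge0$, then $\PP(\|H\|<\hat\rho(\gamma))\le2e^{-n^2\epsilon^3/64}$. For every $n$, $\E\|H\|\ge\hat\rho(1)-14\|\hat\eta(I)\|^{1/2}n^{-2/3}$.
\end{theorem}

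\begin{proof}
The matrices $G_i^\pm=(G_i\pm G_i^T)/\sqrt2$ are independent. With $A_i^\pm=\frac1{\sqrt2}\left[\begin{smallmatrix}0&A_i\\\pm A_i^T&0\end{smallmatrix}\right]$,
\[
\begin{bmatrix}0&H\\H^T&0\end{bmatrix}=\hat A_0\otimes I+\frac1{\sqrt n}\sum_i\big(A_i^+\otimes G_i^++A_i^-\otimes G_i^-\big).
\]
This is a signed pencil with covariance map $\hat\eta$ and largest eigenvalue $\|H\|$. Apply Theorem \ref{thm:main}.
\end{proof}

\begin{remark}
Theorem \ref{thm:nc} implies the non-centered bound of \cite{St2}, read with its Schur complements positive definite. That bound is the infimum, over block diagonal $B\succ\hat A_0$, of the average of the largest eigenvalues of the two diagonal blocks of $B+\hat\eta((B-\hat A_0)^{-1})$. Suppose $\hat A_0+Z^{-1}+\hat\eta(Z)\preceq tI$, and take $B=tI-\hat\eta(Z)$. Then $(B-\hat A_0)^{-1}\preceq Z$, so the average is at most $t$. The bound is therefore at most $\hat\rho(1)$.
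\end{remark}

\section{Conclusion}

Lehner's formula lower-bounds the expected edge of every symmetric Kronecker--Gaussian pencil up to $14\sigma n^{-2/3}$, whatever the size and number of its coefficients. Analogous bounds hold in the three asymmetric scenarios of \cite{St2}. For symmetric pencils, a single GOE matrix has the heaviest lower tail to leading exponential order. We proved the Tracy--Widom exponent uniformly in $k$ and $l$ for moderate deviations, and the exact large deviation rate simultaneously in $k$ for fixed $l$.

Two questions are left open. We have not determined the optimal constants in the asymmetric scenarios. We also do not know whether the rate $\mathcal I$ bounds the lower tail of each individual pencil uniformly in $l$.

\end{document}
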